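# Distributed Saddle Avoidance Takes $\tilde\Theta(\min\{D\epsilon^{-7/4},\,(D+D^{2/3}d^{1/3})\epsilon^{-3/2}\})$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations a network needs to find an $\epsilon$-second-order stationary point of a function of $d$ variables. In one iteration, each agent evaluates one local gradient and sends two vectors over each outgoing link. A recent paper on clipped gradient tracking gives the bound $\mathcal O(\epsilon^{-3})$. On any strongly connected directed graph of diameter $D$, we obtain
$$\tilde{\mathcal O}\big(\min\{D\epsilon^{-7/4},\ (D+D^{2/3}d^{1/3})\,\epsilon^{-3/2}\}\big).$$
The second expression is smaller than the diameter times the best known centralized complexity. We also prove a lower bound on every such graph, for all randomized algorithms and for messages of unlimited size. The bounds agree up to logarithms when $d$ is at least a fixed positive power of $1/\epsilon$, and up to a factor $\epsilon^{-o(1)}$ already in polylogarithmic dimension.

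## 1 Introduction

Consider $N$ agents that communicate over a directed graph in order to solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where only agent $i$ can evaluate $f_i$. For nonconvex $F$, a point with a small gradient may be a saddle. The usual goal is therefore a point where the Hessian is also nearly positive semidefinite.

Theorem 4.6 of *Gradient Clipping Accelerates Saddle Avoidance in Distributed Optimization* (Anonymous, n.d.) states that clipped gradient tracking visits such a point within $\mathcal O(\epsilon^{-3})$ iterations. A stronger benchmark comes from running a centralized method and spending $\mathcal O(D)$ iterations on each gradient of $F$. This gives $\tilde{\mathcal O}(D\epsilon^{-7/4})$ with the method of Jin et al. (2018). For first-order stationarity, it gives $\tilde{\mathcal O}(Dd^{1/3}\epsilon^{-3/2})$ with the method of Adil et al. (2025).

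This benchmark is not optimal. One global gradient costs about $D$ iterations, but $d$ gradients at points known in advance cost only about $d+D$. We determine how much this difference is worth.

### 1.1 Our Contributions

- **A faster algorithm.** Theorem 4.3 gives the bound in the abstract, with explicit dependence on all problem parameters. It improves the benchmark by a factor of up to $\min\{d,D\}^{1/3}$. All agents stop together and return the same second-order stationary point. The $\epsilon^{-3/2}$ bound needs no Lipschitz condition on the gradients.
- **A matching lower bound on every graph.** Theorem 4.5 shows that the term $D^{2/3}d^{1/3}\epsilon^{-3/2}$ is necessary, even for first-order stationarity. This is the main technical result. Its core is Lemma D.1, which shows that learning a constant fraction of two random matrices does not spare their owners the exchanges needed to solve a new linear system.
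- **A gossip version.** The optimal bound uses two spanning trees. Corollary 4.4 retains both accuracy exponents using only the column-stochastic matrix of Anonymous (n.d.), with a larger network factor.

### 1.2 Related Work

**Distributed Optimization.** Second-order guarantees over networks were studied by Tziotis et al. (2020), Vlaski & Sayed (2021) and Xian & Huang (2023). Agafonov et al. (2026) study a decentralized cubic Newton method that exchanges Hessians. Pipelined summation on trees is a classical technique, and You & Pu (2025) use two spanning trees for optimization on directed graphs.

**Saddle-Point Avoidance.** Our escape proof uses the coupling argument of Jin et al. (2017; 2018). Doikov et al. (2023) reuse a Hessian over many steps. Adil et al. (2025) precondition an accelerated method by a stale Hessian, and we take this idea from them. For first-order stationarity, our upper bound can also be derived by pipelining their trade-off between gradient and Hessian queries.

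**Momentum and Clipping.** Our inner loop is frictionless momentum with velocity resets (see Wang, 2024), stopped when the velocity is first clipped. Restarts triggered by movement, with an averaged output, appear in Li & Lin (2023). Our use of the trapezoid inequality follows Marumo & Takeda (2024).

**Lower Bounds.** Hidden random directions, together with control of distant queries, are used by Carmon et al. (2020). Splitting a quadratic between distant agents goes back to Arjevani & Shamir (2015) and Scaman et al. (2017). Braverman et al. (2020) exploit the exact conditional law of a partly observed random matrix. Zhou (2026) and Zhang et al. (2026) prove the centralized $\Omega(\epsilon^{-7/4})$ bound for deterministic and randomized methods, respectively, in sufficiently high dimension. From the latter we borrow the plan of revealing the right-hand sides of linear systems one at a time. In our setting the algorithm makes far more than $d$ queries, so coordinates must be reused and the matrices must be replaced along the way.

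## 2 Problem Formulation and Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and tensors. The Frobenius norm is $\|\cdot\|_F$. For symmetric $H$, let $|H|=(H^2)^{1/2}$. The map $\operatorname{clip}_\nu$ is the projection onto the ball of radius $\nu$ about the origin. The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors.

### 2.2 Distributed Optimization

**Assumption 2.1.** The communication graph has $N\ge2$ vertices, is strongly connected, and has directed diameter $D$.

**Assumption 2.2.** The agents start from a common point $x^0$ with $F(x^0)-\inf F\le\Delta$.

**Assumption 2.3.** Each $\nabla f_i$ is $L_i$-Lipschitz and each $\nabla^2f_i$ is $\rho_i$-Lipschitz, with $\frac1N\sum_iL_i\le L$ and $\frac1N\sum_i\rho_i\le\rho$.

The network and smoothness conditions of Anonymous (n.d.) imply ours, whether their Hessian condition is read in the operator norm or the Frobenius norm.

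In one **iteration**, every agent queries $(f_i,\nabla f_i)$ at no more than one point and then sends messages to its out-neighbors. Arithmetic is not counted.

### 2.3 Saddle Points

**Definition 2.4.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))>-\sqrt{\rho\epsilon}$.

We use the dimensionless quantities
$$M=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad\kappa=L/\sqrt{\rho\epsilon},$$
and assume $M,\kappa\ge1$. Replacing $f_i$ by $z\mapsto\sqrt\rho\,\epsilon^{-3/2}f_i(x^0+\sqrt{\epsilon/\rho}\,z)$ gives $\epsilon=\rho=1$, $\Delta=M$ and $L=\kappa$. The algorithm and its analysis use these units.

## 3 Proposed Algorithm

Fix a shortest-path tree directed into one vertex and another directed out of it. Agents with distinct labels can find such trees by flooding the edge list once, at a cost independent of $\epsilon$ and $d$. Using the trees, all agents learn $\nabla F$ at $n$ common points within $n+2D$ iterations (Lemma A.1). Every network-wide sum is thus computed by neighbor messages and included in our count.

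Let $g(x)$ denote the value obtained for $\nabla F(x)$. It is exact on trees. To cover gossip too, we allow a deterministic error of norm at most $e^{-\iota}$, with $\iota$ defined below.

The algorithm has two modes:

- **Mode (a):** $\hat H=0$ and $\Lambda=\max\{4,\kappa\}$.
- **Mode (b):** $\hat H$ is a stale Hessian estimate and $\Lambda=\max\{4,(d/D)^{2/3}\}$.

For a failure probability $\delta\in(0,1)$ and a sufficiently large $C$, set
$$\iota=C\log\frac{2dM\Lambda}\delta,\quad K=\lceil\iota\sqrt\Lambda\rceil,\quad\eta=\frac{\iota^2}{K^2},\quad r=\frac1{16\iota^2},\quad\nu=\frac rK.\tag{2}$$

**Algorithm 1: Pipelined Clipped Momentum.** Every agent sets $x=x^0$ and repeats the following *period*.

1. In mode (b), if this is the first period or $\|x-\tilde x\|>\Lambda-2$, refresh the Hessian. That is, set $\tilde x=x$ and let $\hat H$ be the symmetric part of the matrix with columns $\sqrt d\,\big(g(x+e_j/\sqrt d)-g(x)\big)$, $j=1,\dots,d$.
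2. Set $P=(I+|\hat H|/\Lambda)^{-1/2}$ and $w_0=v_0=0$. One agent draws $\xi$ uniformly from the ball of radius $r^2$ and broadcasts it.
3. For $t=0,\dots,K-1$, compute
$$y_t=Pg(x+Pw_t)+\xi,\qquad v_{t+1}=\operatorname{clip}_\nu(v_t-\eta y_t),\qquad w_{t+1}=w_t+v_{t+1}.$$
If $\|v_{t+1}\|=\nu$, replace $x$ by $x+P(w_t+v_{t+1}/2)$ and start a new period.
4. If this never happens, the period is called *quiet*. Set $\bar x=x+\frac1KP\sum_{t<K}w_t$ and return $\bar x-\hat H^\sharp g(\bar x)$. Here $\hat H^\sharp$ inverts $\hat H$ on its eigenspaces with $|\lambda|\ge\Lambda$ and is zero on the others.

All agents hold identical variables throughout. The matrix $P$ reduces the local smoothness constant to $\Lambda$, so a period costs about $D\sqrt\Lambda$ iterations. A refresh costs about $d+D$ iterations and lasts for about $\Lambda$ periods. Mode (b) balances these two costs.

## 4 Theoretical Analysis

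Proofs of the theorems are in the appendix.

### 4.1 Consensual Convergence to a First-order Stationary Point

**Theorem 4.1 (Descent or Stationarity).** A period that is not quiet moves $x$ by at most $r$ and decreases $F$ by at least $3r^3$. A quiet period returns a point within distance $1/2$ of $x$ whose gradient has norm at most $1$.

### 4.2 Saddle Avoidance and Convergence to a Second-order Stationary Point

**Theorem 4.2 (Escaping Saddle Points).** Suppose $\lambda_{\min}(\nabla^2F(x))\le-1/2$ at the start of a period. Conditionally on the past, the period is quiet with probability at most $\sqrt d\,\Lambda e^{-\iota/8}/r^2$.

**Theorem 4.3 (Converging to an $\epsilon$-second-order Stationary Point).** Under Assumptions 2.1–2.3, with probability at least $1-\delta$, all agents return the same $\epsilon$-second-order stationary point. Each link carries at most two vectors per iteration. The number of iterations is always at most
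$$\mathcal O\big(\iota^7DM\sqrt\kappa\big)\ \text{ in mode (a)},\qquad\mathcal O\big(d+\iota^7M(D+D^{2/3}d^{1/3})\big)\ \text{ in mode (b)}.$$
Mode (b) does not require Lipschitz gradients.

Next, let $\mathbf C$ be a nonnegative, irreducible, column-stochastic mixing matrix with positive diagonal. Let $\tau$ be a known integer such that, within each row of $\mathbf C^\tau$, the entries are positive and differ by a factor of at most two. Such a $\tau$ exists by the Perron–Frobenius theorem.

**Corollary 4.4.** Without trees or a designated agent, the same output guarantee is attained in $\tilde{\mathcal O}(\tau\min\{M\sqrt\kappa,\ d+Md^{1/3}\})$ iterations, with messages of $3d+1$ numbers. The hidden logarithms also involve $N\kappa$ and $\max_i\|\nabla f_i(x^0)\|/\epsilon$.

### 4.3 A Matching Lower Bound

**Theorem 4.5 (Lower Bound).** Fix any graph satisfying Assumption 2.1, and let $\ell=\log(2MDd)$. Suppose $M\ge C$ and $d\ge C\ell^6$. Consider a randomized algorithm, with messages of any size, that returns a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 2.2 and 2.3. Its iteration budget is at least
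$$c\,M^{1-C/\log d}\;D\,\min\Big\{\sqrt\kappa,\ 1+\Big(\frac d{D+\ell}\Big)^{1/3}\Big\}.$$

**Corollary 4.6.** Suppose in addition that $\epsilon\le\Delta\rho/L$ and that $d\ge M^\alpha$ for a fixed $\alpha>0$. Then the optimal iteration complexity, for both first-order and second-order stationarity, is
$$\tilde\Theta\Big(\min\Big\{\frac{D\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}},\ \frac{(D+D^{2/3}d^{1/3})\Delta\rho^{1/2}}{\epsilon^{3/2}}\Big\}\Big).$$

*Proof.* The factor $M^{C/\log d}$ is at most $e^{C/\alpha}$, and the condition on $\epsilon$ says that $\kappa\le M$. If $(d/D)^{2/3}\ge\kappa$, use mode (a). Otherwise $d\le MD^{2/3}d^{1/3}$, and mode (b) gives the bound. ∎

**Remark 4.7.** There are three regimes. The complexity is $DM$ for $d\le D$, then $D^{2/3}d^{1/3}M$ for $D\le d\le D\kappa^{3/2}$, and $DM\sqrt\kappa$ beyond that.

**Table 1.** Iteration bounds for fixed $\Delta,L,\rho$ and small $\epsilon$.

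| Method | Stationarity | Iterations |
|---|---|---|
| Anonymous (n.d.), fixed network | second-order | $\mathcal O(\epsilon^{-3})$ |
| Jin et al. (2018), one network sum per gradient | second-order | $\tilde{\mathcal O}(D\epsilon^{-7/4})$ |
| Adil et al. (2025), one network sum per gradient | first-order | $\tilde{\mathcal O}(Dd^{1/3}\epsilon^{-3/2})$ |
| **This work** (Corollary 4.6) | both | $\tilde\Theta(\min\{D\epsilon^{-7/4},(D+D^{2/3}d^{1/3})\epsilon^{-3/2}\})$ |

## 5 Conclusions

The cost of distributed saddle avoidance does not factor into a network term and a centralized term. In intermediate dimensions it grows only as $D^{2/3}$ with the diameter, and this exponent is optimal.

Our results concern exact gradients, and we report no experiments. Mode (b) stores and diagonalizes a $d\times d$ matrix. The hard instances place all data on two agents, as the averaged constants in Assumption 2.3 allow. Uniform bounds on every $L_i$ and $\rho_i$, or a Frobenius-norm Hessian condition, may permit faster methods. We do not know whether gossip alone can attain the optimal network factor.

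## A Preliminary Results

**Lemma A.1.** All agents can learn $\nabla F$ at $n$ commonly known points within $n+2D$ iterations, with at most two vectors per link per iteration.

*Proof.* An agent at depth $h$ in the inward tree queries the $j$-th point in iteration $j+D-h$. It adds the partial sums sent by its children in the previous iteration and forwards the result. The root has the $j$-th sum in iteration $j+D$ and sends it down the outward tree. ∎

**Lemma A.2** (Meckes, 2019, Theorem 5.17). Let $X$ be a real function of independent Haar unitary matrices, each of size at least $n\ge4$. If $X$ is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then $\Pr(|X-\mathbb EX|\ge t)\le2\exp(-cnt^2/\lambda^2)$.

We also use the standard bound $\Pr(|\langle q,p\rangle|\ge t\|p\|)\le2e^{-nt^2/2}$ for a uniform unit vector $q\in\mathbb R^n$ and a fixed $p\neq0$.

## B Proof for Convergence to a First-order Stationary Point

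In mode (b), each finite-difference column has error at most $1/(2\sqrt d)+2\sqrt d\,e^{-\iota}\le1/\sqrt d$. Hence $\|\hat H-\nabla^2F(\tilde x)\|\le1$. In both modes it follows that
$$\|\nabla^2F(z)-\hat H\|\le\Lambda\quad\text{whenever }\|z-x\|\le1.\tag{3}$$
Put $\phi(w)=F(x+Pw)$. Since $\|P\|\le1$, its Hessian is $1$-Lipschitz. By (3), $\pm\nabla^2F(z)\preceq|\hat H|+\Lambda I=\Lambda P^{-2}$, so $\|\nabla^2\phi\|\le\Lambda$ on the unit ball. The choices (2) give
$$\frac1{4\Lambda}\le\eta\le\frac1\Lambda,\qquad\frac{\nu^2}\eta=16r^3,\qquad\|w_t\|\le r,\qquad\|y_t-\nabla\phi(w_t)\|\le2r^2.$$

*Proof of Theorem 4.1.* Write $v_t-\eta y_t=\varsigma v_{t+1}$ with $\varsigma\ge1$. If $\varsigma>1$, then $\|v_{t+1}\|=\nu\ge\|v_t\|$. Therefore
$$-\eta\langle y_t,v_t+v_{t+1}\rangle=\|v_{t+1}\|^2-\|v_t\|^2+(\varsigma-1)\langle v_{t+1},v_t+v_{t+1}\rangle\ge\|v_{t+1}\|^2-\|v_t\|^2.$$
Suppose the period stops at step $t$. On each full step, apply the trapezoid inequality
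$$\phi(w+v)-\phi(w)\le\tfrac12\langle\nabla\phi(w)+\nabla\phi(w+v),v\rangle+\tfrac1{12}\|v\|^3.$$
On the last half step, apply $\Lambda$-smoothness. Summing gives
$$\begin{aligned}\phi(w_t+v_{t+1}/2)-\phi(0)&\le\frac12\sum_{i=0}^t\langle\nabla\phi(w_i),v_i+v_{i+1}\rangle+\frac{K\nu^3}{12}+\frac{\Lambda\nu^2}8\\&\le-8r^3+2r^3+\frac{r^3}{12}+2r^3\le-3r^3.\end{aligned}$$
The move has length at most $K\nu=r$.

In a quiet period, $\|\frac1K\sum_ty_t\|=\|v_K\|/(\eta K)\le16r^2$. Let $\bar w=\frac1K\sum_{t<K}w_t$. Taylor expansion about $\bar w$ shows that $\nabla\phi(\bar w)$ is within $r^2/2$ of $\frac1K\sum_t\nabla\phi(w_t)$. Thus $\|Pg(\bar x)\|\le20r^2$.

Let $s=-\hat H^\sharp g(\bar x)$. In an eigenbasis of $\hat H$, one sees that
$$\Lambda\|s\|\le\sqrt2\,\|Pg(\bar x)\|,\qquad\|g(\bar x)+\hat Hs\|\le\sqrt2\,\|Pg(\bar x)\|.$$
Hence $\|\bar x+s-x\|\le r+8r^2\le1/2$. By (3), $\|\nabla F(\bar x+s)\|\le e^{-\iota}+40\sqrt2\,r^2\le1$. ∎

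## C Escaping Saddle Points and Converging to a Second-order Stationary Point

### C.1 Proof of Theorem 4.2

Let $q$ be a unit eigenvector of $\nabla^2F(x)$ with eigenvalue $-\mu\le-1/2$. By (3), $q^\top|\hat H|q\le\|\hat Hq\|\le\mu+\Lambda$. The Rayleigh quotient of $H=\nabla^2\phi(0)$ at $P^{-1}q$ is therefore at most $-\mu/(2+\mu/\Lambda)\le-1/5$. Let $u$ be a unit eigenvector for the least eigenvalue $-\gamma\le-1/5$ of $H$.

Suppose the perturbations $\xi$ and $\xi-\beta u$ both give quiet periods, with $|\beta|\ge8e^{-\iota}$. The difference $\hat w_t$ of the two trajectories satisfies $\hat w_0=\hat w_{-1}=0$ and
$$\hat w_{t+1}=(2I-\eta H)\hat w_t-\hat w_{t-1}-\eta(\beta u+z_t),\qquad\|z_t\|\le r\|\hat w_t\|+2e^{-\iota}.$$
In terms of the Chebyshev polynomials $U_j$ of the second kind,
$$\hat w_t=-\eta\sum_{i<t}U_{t-1-i}(I-\eta H/2)(\beta u+z_i).$$
Put $a_j=U_j(1+\eta\gamma/2)=\|U_j(I-\eta H/2)\|$ and $s_t=\eta|\beta|\sum_{j<t}a_j$.

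The $a_j$ increase, and $U_iU_j=\sum_{l=0}^{\min(i,j)}U_{i+j-2l}$. Hence $a_ia_j\le(j+1)a_{i+j}$, which gives $a_{t-1-i}s_i\le Ks_t$. By induction on $t$,
$$\big|\|\hat w_t\|-s_t\big|\le\eta\sum_{i<t}a_{t-1-i}(2rs_i+2e^{-\iota})\le\Big(2r\eta K^2+\frac14\Big)s_t\le\frac{s_t}2.$$
Write $1+\eta\gamma/2=\cosh\vartheta$. Then $\vartheta\ge\sqrt\eta/4$, and $a_{K-1}\ge e^{(K-1)\vartheta}\ge e^{\iota/8}$. Since $\|\hat w_K\|\le2r$, we get $|\beta|\le16r\Lambda e^{-\iota/8}$.

Thus every line parallel to $u$ meets the set of quiet perturbations in a set of diameter at most $\Lambda e^{-\iota/8}$. The volumes of the balls of radius $r^2$ in dimensions $d-1$ and $d$ have ratio at most $\sqrt d/r^2$. Fubini's theorem finishes the proof. ∎

### C.2 Proof of Theorem 4.3

By Theorem 4.1 there are at most $1+M/(3r^3)$ periods. By Theorem 4.2 and a union bound, with probability at least $1-\delta$ the final period has $\lambda_{\min}(\nabla^2F(x))>-1/2$. Its output then satisfies Definition 2.4.

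Apart from refreshes, a period costs $\mathcal O(DK)$ iterations. The point $x$ travels a total distance of at most $M/(3r^2)$, so mode (b) makes at most $1+M/(r^2\Lambda)$ refreshes. Each costs $\mathcal O(d+D)$ by Lemma A.1. Substituting (2) and the values of $\Lambda$ gives both bounds. Mode (b) never used $\kappa$. ∎

### C.3 Proof of Corollary 4.4

We use push-sum (Kempe et al., 2003) with the stopping rule of Yadav & Salapaka (2007). Each agent holds a vector $a_i$, initially its gradient, and a weight $\omega_i$, initially $1$. Both are mixed by $\mathbf C$. The desired average always equals $\sum_i(\omega_i/N)(a_i/\omega_i)$.

After a block of $\tau$ iterations, each ratio $a_i/\omega_i$ is a convex combination of the previous ratios, with weight at least $\omega_j/(2N)$ on the $j$-th. The range of every coordinate is therefore at least halved.

During each block, the agents also flood the coordinatewise maxima and minima of the ratios held at its start. They all obtain the same box, which contains the average. They return its center once its diameter is at most $e^{-\iota}$. All queries lie within $\mathcal O(M/r^2)$ of $x^0$ and $L_i\le N\kappa$, so this takes $\tilde{\mathcal O}(\tau)$ iterations.

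To share $\xi$, each agent draws a candidate and an independent uniform label, and the candidate with the largest label is flooded. Now repeat the count in Section C.2, with refresh cost $\tilde{\mathcal O}(\tau d)$ and with $\Lambda=\max\{4,d^{2/3}\}$ in mode (b). ∎

## D Proof of the Lower Bound

The hard instance forces the agents to solve nearly $M$ linear systems in sequence. Each has condition number of order $k^2$ and needs of order $k$ exchanges between two distant agents. The matrix is replaced after about $k^2$ systems, which is slow enough to keep the Hessian Lipschitz. During that time the agents make about $Dk^3$ queries, too few to learn the matrix if $Dk^3\ll d$.

Notation introduced in this appendix is local to it.

### D.1 A linear system that requires many exchanges

Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with $\mathcal H_i=\mathbb C^n$. Let $O_1:\mathcal H_1\to\mathcal H_2$ and $O_2:\mathcal H_2\to\mathcal H_1$ be independent Haar unitaries, and let $O$ act as $O_i$ on $\mathcal H_i$. A *forward probe* of block $i$ returns $O_iy$ for a chosen $y$. A *backward probe* returns $O_i^*y$.

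After any adaptive sequence of probes, $O$ is known on a subspace $S_1\oplus S_2$. Let $P_i$ project onto $\mathcal H_i\ominus S_i$, and let $\Pi_i$ project onto the image of that space under $O_i$. Put
$$P=P_1+P_2,\qquad\Pi=\Pi_1+\Pi_2,\qquad W=O(I-P).$$
These operators are determined by the history. By invariance of Haar measure and induction on the probes, the two unknown restrictions of $O$ are conditionally independent Haar isometries.

Fix an integer $k\geq2$, and set $\zeta=1-1/k$ and $G=(I-\zeta W)^{-1}$. The conditional law of $OP$ is invariant under multiplication by a phase, and $z\mapsto(I-\zeta(W+zOP))^{-1}$ is analytic on the closed unit disk. The mean value property gives
$$\mathbb E[(I-\zeta O)^{-1}\mid\text{history}]=G.\tag{4}$$

**Lemma D.1.** There is an absolute constant $\theta\in(0,1/100)$ such that the following holds for $n\ge k\ge8/\theta$. Let $e$ be a uniform unit vector in $\mathcal H$, independent of $O$. Suppose a strategy makes at most $\theta n$ probes, is shown $e$ at a time of its choice, and afterwards changes the probed block at most $4\theta k$ times. With probability at least $0.99$, the quantity
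$$\mathcal A=(1-\zeta^2)\|Ge\|^2$$
stays below $1/400$ from the time $e$ is shown.

*Proof.* **Step 1: an energy identity.** Taking norms in $Gy-y=\zeta WGy$ gives
$$(1-\zeta^2)\|Gy\|^2+\zeta^2\|PGy\|^2=2\operatorname{Re}\langle y,Gy\rangle-\|y\|^2.\tag{5}$$
If $y=\Pi y$, then $y$ is orthogonal to the range of $W$, and the right side equals $\|y\|^2$. In particular, $\zeta PG\Pi$ is a contraction. (This is the classical identity for the characteristic function of a contraction.)

Put $\mathcal E_i=\zeta^2\|P_iGe\|^2$. By (4) and (5), at any bounded stopping time at or after the disclosure of $e$,
$$\mathbb E[\mathcal A+\mathcal E_1+\mathcal E_2]=1.\tag{6}$$
At the moment of disclosure, $e$ is independent of $W$. Since $GP=P$, we have $\|PG\|_F^2\ge\operatorname{rank}P\ge2n-\theta n$. At that moment, therefore,
$$\mathbb E\mathcal A\le1-\zeta^2(1-\theta/2)\le\theta.\tag{7}$$

**Step 2: one probe.** An informative probe of block $i$ replaces $W$ by $W+fv^*$, for unit vectors $v\in\operatorname{ran}P_i$ and $f\in\operatorname{ran}\Pi_i$. In a forward probe, $v$ is chosen and $f$ is uniform. In a backward probe the roles are reversed. Both ranges have dimension at least $n/2$.

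With $t=\zeta v^*Gf$, which has $|t|<1$ by (5), the updated operators are
$$G'=G+\frac{\zeta\,Gfv^*G}{1-t},\qquad P_i'=P_i-vv^*,\qquad\Pi'=\Pi-ff^*.$$
Let $\mathbb E_{\rm ph}$ average over the phase of the random vector. The function $e^{\mathrm i\varphi}/(1-e^{\mathrm i\varphi}t)$ has mean zero and mean square $1/(1-|t|^2)$. So, for a matrix $B$ and a vector $y$ that do not depend on the phase,
$$\mathbb E_{\rm ph}\|BG'y\|^2=\|BGy\|^2+\frac{\|BGf\|^2\,|\zeta v^*Gy|^2}{1-|t|^2}.\tag{8}$$

**Step 3: a supermartingale.** Let $\Psi=\|G\Pi\|_F^2$, which starts at $2n$. We have $\|\zeta v^*G\Pi'\|^2=\|\zeta v^*G\Pi\|^2-|t|^2\le1-|t|^2$. Applying (8) to the columns of $\Pi'$ gives
$$\mathbb E_{\rm ph}\Psi'\le(\Psi-\|Gf\|^2)+\|Gf\|^2=\Psi.$$
Thus $\Psi$ is a nonnegative supermartingale, and it ever exceeds $2n/\sqrt\theta$ with probability at most $\sqrt\theta$. Once $e$ is shown, stop the strategy as soon as $\Psi>2n/\sqrt\theta$ or $\mathcal A\ge1/400$.

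**Step 4: progress.** Put $\pi=|\zeta v^*Ge|^2$. By (8),
$$\mathbb E_{\rm ph}\mathcal A'=\mathcal A+\alpha\pi,\qquad\mathbb E_{\rm ph}\mathcal E_i'=\mathcal E_i-(1-\varrho)\pi,$$
where
$$\alpha=\frac{(1-\zeta^2)\|Gf\|^2}{1-|t|^2},\qquad\varrho=\frac{\zeta^2\|P_iGf\|^2-|t|^2}{1-|t|^2}.$$
By (5), $\alpha,\varrho\ge0$ and $\alpha+\varrho\le1$.

Consider a forward probe, so that $\pi$ is determined by the history. Since $\mathbb E|t|^2\le2/n$, we have $\Pr(|t|^2>1/2)\le4/n$. Also $\mathbb E\|Gf\|^2\le2\Psi/n$. Hence
$$\mathbb E\alpha\le\frac{8\Psi}{kn}+\frac4n\le\bar\alpha:=\frac{20}{k\sqrt\theta}.$$
The range of $\Pi_i$ lies in $\mathcal H_{3-i}$, and $P_iG$ vanishes on the range of $P_{3-i}$. The contraction $\zeta P_iG\Pi_i$ therefore has rank at most $\dim S_{3-i}\le\theta n$. It follows that $\mathbb E\varrho\le\mathbb E\|\zeta P_iGf\|^2\le2\theta\le1/2$.

Let $Y=\mathcal A+2\bar\alpha\mathcal E_i$, where $i$ is the block about to be probed.

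- A forward probe does not increase $Y$ in conditional expectation.
- A backward probe increases it by at most $\mathbb E\pi\le2\mathcal E_i/n$. By (6), all such probes contribute at most $2\theta$.
- The first choice of a block, and each change of block, contributes at most $2\bar\alpha$ in expectation, again by (6).

Together with (7), the final value satisfies
$$\mathbb E\mathcal A\le3\theta+2\bar\alpha(4\theta k+1)\le203\sqrt\theta.$$
The failure probability is at most $(400\cdot203+1)\sqrt\theta$, which is below $0.01$ for small $\theta$. ∎

Fix this $\theta$. Put $k'=\lceil\theta k\rceil$ and $\beta=2+\theta^{-1/2}$. Define
$$A=k^2(I-\zeta O)^*(I-\zeta O)=I+\zeta k^2(I-O)^*(I-O),$$
$$b=\frac{\sqrt k}{k'}\sum_{j=0}^{k'-1}O^je,\qquad s=A^{-1}b,\qquad\tilde u=\frac{(I-\zeta O)^{-1}e}{\sqrt k},\qquad u=\frac1{\sqrt k}\sum_{j=0}^{5k-1}\zeta^jO^je.$$
The vector $u$ will test whether $Ax=b$ has been solved. Call $(O,e)$ *regular* if
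$$\|b\|\le\beta-1,\qquad\|s\|\le0.7,\qquad\|\tilde u\|\le0.9,\qquad\operatorname{Re}\langle\tilde u,s\rangle\ge0.23.$$
In that case $\|u-\tilde u\|=\zeta^{5k}\|\tilde u\|\le0.007$.

**Lemma D.2.** If $k\ge8/\theta$ and $n\ge Ck^3$, then $(O,e)$ is regular with probability at least $1-C\exp(-cn/k^3)$.

*Proof.* Phase invariance gives $\mathbb E\langle O^ie,O^je\rangle=\mathbf 1_{i=j}$. Also $A^{-1}=(2k-1)^{-1}\sum_{j\in\mathbb Z}\zeta^{|j|}O^j$. Consequently
$$\mathbb E\|b\|^2\le\frac1\theta,\qquad\mathbb E\|s\|^2\le\frac{2k^3}{(2k-1)^3}\le0.3,\qquad\mathbb E\|\tilde u\|^2=\frac k{2k-1}\le0.6,$$
and $\mathbb E\langle\tilde u,s\rangle\ge\zeta^{k'}/4\ge0.24$.

Realize $e$ as a column of another Haar unitary. Since $\|(I-\zeta O)^{-1}\|\le k$, the resolvent identity shows that $\tilde u$ and $s$, like $b$, are $\mathcal O(k^{3/2})$-Lipschitz in $(O,e)$. By Lemma A.2, with the stated probability the norms of $b$, $s$, $\tilde u$ and $\tilde u\pm s$ are within $10^{-3}$ of their root mean squares. Polarization then gives the inner product bound. ∎

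### D.2 The hard instance

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Let $\omega(t)=\int_0^t\chi(|z|)\,dz$. Let $a>0$ be an absolute constant, sufficiently small in terms of $\beta$. Define $h$ by $h(0)=0$ and $h'(t)=-4(1-\chi(|t|/a))$.

**One counter.** Given an orthonormal frame $q_1,\dots,q_T$, put $z_j=\langle q_j,p\rangle$, $R=40\sqrt T$, and
$$V(p)=\chi(\|p\|^2/R^2)\sum_jh(z_j),\qquad\Phi(p)=\tfrac12\|p\|^2+V(p),\qquad Q=\|\nabla\Phi\|^2.$$
Since $|h(t)|\le4|t|$ and $|h'|\le4$, we have $|V|\le230T$ and $\|\nabla V\|\le36\sqrt T$. The derivatives of $V$ of orders two to four are bounded independently of $T$, because those of $\sum_jh(z_j)$ are diagonal tensors with bounded entries.

On $\{Q<9\}$ we have $\|p\|<R$, and no $|z_j|$ equals $2a$. The first index $j$ with $|z_j|<2a$, if there is one, is therefore locally constant on this set. Let $\gamma_j=\chi(Q)$ where $Q<9$ and this index is $j$, and let $\gamma_j=0$ elsewhere. These *gates* are smooth and have disjoint supports. Their derivatives through order three are bounded independently of $T$, and $\|\nabla\gamma_j\|\le52/a$.

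Define the completion signal $\psi=\chi(8+\Phi/T)$. It has three properties.

- **(S1)** If $Q<1$ and all $|z_j|>2a$, then $\Phi\le Q/2-8T+8aT\le-7T$, so $\psi=1$.
- **(S2)** If at most $T/2$ indices have $|z_j|\ge a$, then $\Phi\ge-4T$, so $\psi$ vanishes nearby.
- **(S3)** The gradient of $\psi$ is bounded, and its second and third derivatives are $\mathcal O(1/T)$. Indeed, $\|\nabla\Phi\|=\mathcal O(\sqrt T)$ wherever $\Phi\le0$.

**Nested counters.** Take a tree of depth $m$ in which each node at depth $l<m$ has an even number $T_l$ of children. Require $T_{m-1}\le k^2$, with equality if $m>1$. Set
$$\lambda_{m-1}=a^{-3/2},\qquad\lambda_{l-1}=a^{-3/2}T_l\lambda_l.$$
The variables are $x=(x_1,x_2)\in\mathcal H\cong\mathbb R^{4n}$ with $n=\lfloor d/8\rfloor$, and $y_0,\dots,y_{m-1}\in\mathbb R^{\lfloor d/(2m)\rfloor}$. Any remaining coordinates are unused. Write $p_l=y_l/\lambda_l$.

Draw the following independently.

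- Each node $\sigma$ at depth $l<m$ gets a uniformly random frame of size $T_l$. It defines $z_{\sigma,j},V_\sigma,\Phi_\sigma,Q_\sigma,\gamma_{\sigma,j},\psi_\sigma$ as functions of $p_l$.
- Each node at depth $m-1$ gets a matrix $O$. It defines
$$E_{\sigma,i}(x)=\tfrac12\zeta k^6\,\omega\big(\|x_{3-i}-O_ix_i\|^2/k^4\big),\qquad i=1,2.$$
- Each leaf gets a vector $e$. With the parent's matrix, it defines $b_\sigma,s_\sigma,\tilde u_\sigma,u_\sigma$ and
$$\psi_\sigma(x)=\chi(\|x\|^2)\big(1-\chi(10\operatorname{Re}\langle u_\sigma,x\rangle)\big).$$

Let $\Gamma_\varnothing=1$ at the root, and $\Gamma_{\sigma j}=\Gamma_\sigma\gamma_{\sigma,j}$ at the $j$-th child of $\sigma$. Writing $|\sigma|$ for depth, define
$$\begin{aligned}F={}&\tfrac12\|x\|^2+\sum_l\tfrac{\lambda_l}2\|p_l\|^2+\sum_{|\sigma|<m}\lambda_{|\sigma|}\Big(\Gamma_\sigma V_\sigma-4a\sum_j\Gamma_{\sigma j}z_{\sigma,j}\psi_{\sigma j}\Big)\\&+\sum_{|\sigma|=m-1}\Gamma_\sigma(E_{\sigma,1}+E_{\sigma,2})-\sum_{|\sigma|=m}\Gamma_\sigma\,\beta^2\omega\big(\operatorname{Re}\langle b_\sigma,x\rangle/\beta^2\big).\end{aligned}\tag{9}$$
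We call the term containing $\psi_{\sigma j}$ the *trigger* of $\sigma j$.

Number the agents so that the directed distance from agent 1 to agent 2 is $D$. Set $f_2=N\sum_\sigma\Gamma_\sigma E_{\sigma,2}$, $f_1=NF-f_2$, and $f_i=0$ otherwise. The starting point is $0$. The instance is *regular* if all its leaves are.

**Lemma D.3.** A regular instance has the following properties.

(i) Assumptions 2.2 and 2.3 hold with $\Delta\le C^m\prod_lT_l$, $L\le Cmk^2$ and $\rho\le Cm$.

(ii) If $\|\nabla F\|\le a/2$ at a point, then $\psi_\varnothing=1$ there.

*Proof.* (i) Near any point, at most one node per depth contributes. The scales decrease geometrically, so $F\ge-CT_0\lambda_0=-Ca^{-3m/2}\prod_lT_l$, while $F(0)=0$.

For $|\sigma|=l\ge1$, derivatives of $\Gamma_\sigma$ of order $1\le i\le3$ are $\mathcal O(\lambda_{l-1}^{-i})$. We bound the second and third derivatives of each term by the product rule.

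- In $\lambda_l\Gamma_\sigma V_\sigma$, a derivative on $\Gamma_\sigma$ compensates for the size $\mathcal O(T_l\lambda_l)$ of the other factor. If no derivative falls on $\Gamma_\sigma$, the bound is $\mathcal O(1/\lambda_l)$.
- In a trigger, a derivative on $\Gamma_{\sigma j}z_{\sigma,j}$ cancels $\lambda_l$. Otherwise (S3) gives $\mathcal O(\lambda_l/(T_{l+1}\lambda_{l+1}^2))=\mathcal O(1)$ for an internal child.
- The leaf triggers and the last sum in (9) have bounded factors with bounded derivatives.
- The $i$-th derivative of $E_{\sigma,1}$ or $E_{\sigma,2}$ is $\mathcal O(k^{6-2i})$, and that of its gate is $\mathcal O(k^{-2i})$. The product has Hessian $\mathcal O(k^2)$ and third derivative $\mathcal O(1)$.

These bounds apply separately to $f_1/N$ and $f_2/N$.

(ii) In this part, implied constants do not depend on $a$. The $x$-gradient of a leaf trigger is $\mathcal O(a^2\lambda_{m-1})=\mathcal O(\sqrt a)$. The gradient of each $E_{\sigma,i}$ has nonnegative inner product with $x$. Pairing $\nabla_xF$ with $x$ therefore gives $\|x\|<\beta$. Every $\omega$ in (9) is then in its linear range, and $E_{\sigma,i}=\mathcal O(k^2)$.

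Call $\sigma$ *pending* if $\Gamma_\sigma=1$ near the point and $\psi_\sigma\ne1$ at it. Suppose that $\sigma$ is pending at depth $l<m$. Differentiating (9), with the gradients on the right taken in $p_l$, gives
$$\nabla_{y_l}F=\mu\nabla\Phi_\sigma+\sum_j\Big[\Big(\frac{\Sigma_j}{\lambda_l}-4az_{\sigma,j}\psi_{\sigma j}\Big)\nabla\gamma_{\sigma,j}-4a\gamma_{\sigma,j}\psi_{\sigma j}\,q_{\sigma,j}\Big].$$
The factor $\mu$ accounts for the trigger of $\sigma$ and satisfies $|\mu-1|\le16\sqrt a$. The quantity $\Sigma_j$ collects the remaining terms from the subtree of $\sigma j$, with $\gamma_{\sigma,j}$ factored out. The choice of scales gives $|\Sigma_j|=\mathcal O(a^{3/2}\lambda_l)$.

The sum over $j$ thus has norm $\mathcal O(\sqrt a)$, which forces $Q_\sigma<1$. By (S1), some $\gamma_{\sigma,j}$ equals $1$ near the point. For this $j$,
$$\langle\nabla_{y_l}F,q_{\sigma,j}\rangle=\mu\big(z_{\sigma,j}+h'(z_{\sigma,j})\big)-4a\psi_{\sigma j}\le3a-4a\psi_{\sigma j}.$$
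Hence $\psi_{\sigma j}\ne1$, and the child $\sigma j$ is pending.

If the root were pending, some leaf $\sigma$ would therefore be pending. There $\nabla_xF=Ax-b_\sigma+\mathcal O(\sqrt a)$. Since $A\succeq I$, we get $\|x-s_\sigma\|\le0.02$. Regularity gives $\|x\|\le1$ and $\operatorname{Re}\langle u_\sigma,x\rangle\ge0.2$. Thus $\psi_\sigma=1$, a contradiction. ∎

### D.3 Proof of Theorem 4.5

**Parameters.** For a sufficiently small absolute constant $c_0$, let $k$ be the largest power of two with
$$k\le\sqrt\kappa,\qquad k^3\le c_0d/(D+\ell).$$
Assume for now that $k\ge8/\theta$.

In Lemma D.3, take accuracy $a/2$ and enlarge the bound on $\rho$ to a suitable constant times $m^2$. The dimensionless parameters of the instance are then at most $C_1^m\prod_lT_l$ and $k^2$, where $C_1$ is absolute.

Let $\bar m=2+\lceil2\log M/\log d\rceil$. Choose $\prod_lT_l$ to be the largest power of two not exceeding $M/C_1^{\bar m}$. Let $T_{m-1}$ be the smaller of this product and $k^2$. Factor the rest greedily into powers of two of size at most $d^{2/3}$. Then $m\le\bar m$, so after rescaling every regular instance belongs to the prescribed class.

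Call a leaf *required* if its index at each depth $l$ is at most $T_l/2$. The number of required leaves is
$$J=2^{-m}\prod_lT_l\ge cM^{1-C/\log d}.$$
The hypotheses ensure $J\ge4$. We show that $\mathsf T=D\lfloor\theta kJ/8\rfloor$ iterations do not suffice.

**Serializing the algorithm.** Fix its random seed, and divide time into windows of $D$ iterations. Within a window, agent 2's queries cannot depend on agent 1's answers from that window. We may therefore process all of agent 2's queries first and then all of agent 1's. This gives a sequential algorithm with at most $2\mathsf T$ queries and at most $\theta kJ/4$ changes of agent.

**A simulated oracle.** The simulator activates the required leaves one at a time, in lexicographic order.

1. On activating a leaf, it discloses the leaf's vector $e$ and computes $b$ with at most $2k'$ probes.
2. It answers a query using (9) with all undisclosed frame vectors replaced by zero. The gates of all later subtrees then vanish, as do the triggers along the active path. The answer needs only disclosed data and two probes of the querying agent's block of the current matrix.
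3. After activation and after each query, it declares the leaf *finished* if $\mathcal A\ge1/400$ or if the current matrix has received at least $\theta n$ probes. It then computes $u$ with at most $10k$ probes.
4. When a node $\sigma j$ finishes, $q_{\sigma,j}$ is disclosed. An internal node at depth $l$ finishes when its child number $T_l/2$ does, and all data in its subtree are then disclosed.

Conditionally on the simulated history, undisclosed frame vectors are uniform in the complement of the disclosed ones. The current matrix has the conditional law described in Section D.1.

**The simulation is accurate.** Treat the algorithm's output as one more query. Consider a node on the active path at depth $l<m$. If $\|p_l\|>\sqrt2R$, its functions $V$, $\gamma_j$ and $\psi$ vanish near the query. Otherwise, each undisclosed frame vector satisfies $|\langle q,p_l\rangle|<a$, except with probability at most $2\exp(-cd^{1/3}/m)$.

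When these inequalities hold, setting the undisclosed vectors to zero changes neither $V$ nor the gates near the query. By (S2), the true signal $\psi$ of the node also vanishes there.

For a regular active leaf, $\psi$ vanishes near the query unless $\|x\|\le\sqrt2$ and $\operatorname{Re}\langle\tilde u,x\rangle\ge0.09$. For $\|x\|\le\sqrt2$, equation (4) bounds the conditional mean of this inner product by $\sqrt{2\mathcal A}<0.071$. By Lemma A.2, it reaches $0.09$ with probability at most $2\exp(-cn/k^3)$.

We have $m\le C\ell$, $d\ge C\ell^6$ and $n/k^3\ge\ell/(9c_0)$. The number of events to be controlled is polynomial in $MDd$. A union bound, including Lemma D.2, shows that the following hold with probability at least $0.95$:

- the instance is regular;
- until the root finishes, the true and simulated answers agree;
- if the root never finishes, then $\psi_\varnothing=0$ at the output.

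**The root rarely finishes.** Classify the finished required leaves as follows.

- *Slow leaves* saw more than $\theta k$ changes of agent while active. There are at most $J/4$ of them.
- *Exhausted leaves* finished after their matrix had received $\theta n$ probes. Steps 1 and 3 use at most $6k^3\le\theta n/2$ probes per matrix, so exhausting a matrix takes at least $\theta n/4$ queries. Each matrix serves at most $k^2/2$ required leaves. Hence there are at most $4\mathsf Tk^2/(\theta n)\le JDk^3/(2n)\le J/4$ exhausted leaves.
- *All other finished leaves* reached $\mathcal A\ge1/400$ within $\theta n$ probes and $2k'+\theta k\le4\theta k$ changes of block. Condition on all data except a given leaf's vector $e$ and its matrix. Lemma D.1 shows that the leaf is of this type with probability at most $0.01$.

If the root finishes, at least $J/2$ leaves are of the third type. By Markov's inequality, this has probability at most $0.02$.

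With probability at least $0.9$, therefore, the instance is regular and the output has $\psi_\varnothing=0$. By Lemma D.3(ii), its gradient has norm greater than $a/2$. Averaging over the algorithm's seed gives a regular instance on which the success probability is below $2/3$. This proves the bound $cDkJ$.

**The remaining case.** Suppose no power of two $k\ge8/\theta$ satisfies the constraints. The minimum in the theorem is then bounded by a constant, and it suffices to prove $\Omega(DJ)$.

Delete $x$ and its terms from (9), and set $\psi_\sigma=1$ at the leaves. Choose the $T_l$ as before, without the restriction on $T_{m-1}$. Lemma D.3 holds with $k=1$ by the same proof, since no leaf can be pending. Give agent 2 the triggers of the even-numbered required leaves in lexicographic order, and give agent 1 everything else.

When the owner of the active leaf makes a query, the simulator uses that leaf's frame vector in its answer and then finishes the leaf. The other agent's function does not contain this trigger. The same overlap bound shows that the simulation is accurate with probability at least $0.95$.

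Each run of consecutive queries by one agent finishes at most one leaf. The root is therefore unfinished after $D\lfloor(J-1)/2\rfloor$ iterations, and Lemma D.3(ii) completes the proof. ∎
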